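# Consistent Model Averaging with More Levels than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Model selection diagnostics need model weights that concentrate on the true model. With categorical predictors, BIC-type weights are known to do so when the true model has far fewer coefficients than there are observations. We determine how many coefficients it can have. When a bounded number of predictors is chosen from $p$, with bounded effects and a fixed signal strength, we construct a weighting that is consistent with up to a constant multiple of $n\log(n/\log p)$ coefficients. The level frequencies and the dependence among the predictors are arbitrary and unknown, and almost all levels may be unobserved. No weighting can exceed this order. For a growing number of predictors of which only boundedly many apply to each observation, we obtain a necessary and sufficient condition for weak consistency.

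**Key words and phrases:** Categorical predictors, consistency, minimax lower bound, polynomial approximation, weak consistency.

## 1. Introduction

Model weights are used to judge the reliability of a selected model (Nan and Yang (2014)) and to rank variables (Ye et al. (2018)). Both uses require the weights to concentrate near the true model. Chen et al. (2022) proved this for high-dimensional BIC weights, with the aim of covering categorical predictors whose numbers of levels diverge.

Their theory requires balanced levels, a sparse Riesz condition, and $d\log p^*=o(n)$, where $d$ and $p^*$ are the numbers of coefficients in the true and full models. With 0–1 dummy variables, a Riesz lower bound $c_{\min}$ even limits each true factor to $1+1/c_{\min}$ levels. Factors such as employers, products, and diagnoses are instead highly unbalanced and dependent, and many of their levels are seen once or not at all.

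Other results also leave this case open. Zhang et al. (2026) allow correlated designs, but their signal condition charges $\log n$ for each coefficient. Wahl (2014) needs the dimension of the true model to be below $n$, and Butucea et al. (2023) observe every coordinate of every group. Stokell et al. (2021) and Behdin et al. (2026) reduce the dimension by fusing levels with equal effects.

We show that the limit on $d$ is of order $n\log(n/\log p)$, with no condition on balance or eigenvalues. The true model can therefore be identified from a sample that is too small to give it any predictive power. The main step is to estimate the variance explained by each candidate model, with exponentially high confidence, without fitting the model.

The methods have two sources. For functionals of one discrete distribution, such as entropy and support size, the gain from $n$ to $n\log n$ is due to Valiant and Valiant (2011), Jiao et al. (2015), and Wu and Yang (2016, 2019). Our lower bound uses their device of Poisson mixtures with matching moments. Their estimators sum over levels, whereas the variance explained by several dependent factors involves the pseudo-inverse of an unknown cross-tabulation matrix. Estimating explained variance by a polynomial in the covariance matrix is due to Kong and Valiant (2018). Their theorem for unknown covariance assumes linear images of independent variables with bounded fourth moments, which excludes many-level dummy variables, and its error grows as the inverse of the failure probability. All proofs are in the Supplementary Material below.

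## 2. Main Results

We observe $n$ independent copies of $(Y,X_1,\ldots,X_p)$. A categorical predictor is coded by 0–1 dummy variables for its non-reference levels, of which there may be any finite number. A continuous predictor takes values in $[-1,1]$. For $M\subset\{1,\ldots,p\}$, let $x_M$ contain an intercept and the codes of the predictors in $M$. Put

$$V_M(\beta)=EY^2-E(Y-x_M^{\mathrm T}\beta)^2,\qquad V_M=\max_\beta V_M(\beta).$$

The candidate set $\mathcal M$ contains $N\ge2$ models, each with at most $s\le n$ predictors. Let $\nu$ be a known number with $\|x_M\|_1\le\nu$ almost surely for all $M\in\mathcal M$. One can always take $\nu=s+1$. A bounded $\nu$ is also possible with growing $s$, when each observation is at the reference level of most factors. Write

$$L=\log(n/\log N).$$

Asymptotic statements assume $\log N=o(n)$, so that $L\to\infty$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. Numerical constants have not been optimized.

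We now construct the weights. Let $k=\lfloor L/50\rfloor$ and $m=\lfloor n/(4k)\rfloor$. Split the data into a pilot sample of size $2km$ and $2k$ batches of size $m$, discarding the rest. Let $[a]_b$ denote the truncation of $a$ to $[-b,b]$, and put $y=[Y]_{k^2}$.

Fix $M$, and let $z=x_M/\nu$ have coordinates $z_l$. Let $\hat\pi_l$ be the pilot average of $|z_l|$, and set

$$D_l=4\hat\pi_l+80/m,\qquad H=e^{9k}.$$

We define functions $g_t$ of an observation, writing $g_t(i)$ for the value at observation $i$. Start with $g_0=y$. For $t=1,\ldots,2k-1$, let

$$u_{t,l}=\frac1{mD_l}\sum_{i\in\text{batch }t}z_{il}\,g_{t-1}(i),\qquad g_t=\sum_l z_l[u_{t,l}]_H,\qquad \hat\mu_t=\frac1m\sum_{i\in\text{batch }2k}y_i\,g_t(i).\tag{2.1}$$

Let $T_k$ be the Chebyshev polynomial of degree $k$, and define $\lambda>0$ by $T_k(1+2\lambda)=3$. Then

$$\phi(u)=\frac{u+\lambda\{1-T_k(1-2u)\}^2/4}{u+\lambda}=\sum_{t=1}^{2k-1}c_tu^t\tag{2.2}$$

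is a polynomial without constant term, because the numerator vanishes at $-\lambda$ and at $0$. For a penalty $\psi>0$, define

$$\hat V_M=\sum_{t=1}^{2k-1}c_t\hat\mu_t,\qquad w_M=\frac{\exp\{n(\hat V_M-\psi|M|/s)\}}{\sum_{M'\in\mathcal M}\exp\{n(\hat V_{M'}-\psi|M'|/s)\}}.\tag{2.3}$$

Each $\hat V_M$ is computed in one pass through the data, with no matrix inversion.

The following notions are those of Chen et al. (2022), except that we count predictors rather than dummy variables. Here $M_0\in\mathcal M$ is the true, or best, model, and $\nabla$ is the symmetric difference.

**Definition 1.** Let $WCI(w)=\sum_Mw_M|M\nabla M_0|$. A weighting is consistent if $WCI(w)\to0$ in probability, and weakly consistent if $WCI(w)/|M_0|\to0$ in probability.

**Condition 1.** $EY^4\le1$.

**Condition 2.** The coefficient vector $\beta^0$ of $M_0$ has at most $d$ nonzero entries, and $\|\beta^0\|_\infty\le B$.

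**Condition 3.** For some $\delta>0$ and $\xi\ge0$, every $M\in\mathcal M$ satisfies

$$V_M\le V_{M_0}(\beta^0)-\delta\,|M_0\setminus M|/s+\xi.$$

Condition 1 fixes the scale and allows non-Gaussian, heteroscedastic errors. Condition 2 concerns only the true model. If $E(Y\mid X)=x_{M_0}^{\mathrm T}\beta^0$, then Condition 3 with $\xi=0$ says that each omitted true predictor adds at least $\delta/s$ to the approximation error. The slack $\xi$ allows some true predictors to have negligible effects. The linear model need not be exact.

**Theorem 1.** *Suppose Condition 1 holds and $L\ge C$. With probability at least $1-e^{-L}$, simultaneously for all $M\in\mathcal M$ and all $\beta$,*

$$V_M(\beta)-C\left\{\frac{\nu^2\|\beta\|_2^2}{nL}+\frac{1+\nu^2\|\beta\|_\infty^2}{L^2}\right\}\le\hat V_M\le V_M+\frac C{L^2}.\tag{2.4}$$

In particular, the variance explained by a fixed number of crossed factors with bounded effects can be estimated consistently if they have $o(n\log n)$ levels in total. The leave-out estimators of Kline et al. (2020), by contrast, need every observation to have leverage below one.

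**Theorem 2.** *Suppose Conditions 1–3 hold, $L\ge C$, and $0<\psi\le\delta/2$. Put*

$$r_n=C(1+\nu^2B^2)\left(\frac d{nL}+\frac1{L^2}\right)+\xi.$$

*With probability at least $1-e^{-L}$, the weighting (2.3) satisfies*

$$WCI(w)\le\frac{2sr_n}{\psi}\,\mathbf 1\{2sr_n>\psi\}+\exp\left(-\frac n{2L^2}\right).\tag{2.5}$$

*Hence it is consistent if $2sr_n\le\psi$ for all large $n$. It is weakly consistent if $r_n/\psi\to0$ and $s=O(|M_0|)$.*

For fixed $s$ and $\psi$ with $2sr_n\le\psi$, the proof shows that the wrong models have total weight at most $Ne^{-n\psi/(2s)}$. Consistency then also holds when dummy variables are counted, provided that $\log p^*=o(n)$.

Theorem 2 allows $d/n\to\infty$, where prediction is impossible in general. If $Y$ is a random sign attached to each of $d$ equally likely levels, then every prediction rule has mean squared error at least $1-n/d$, while predicting zero gives error one.

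For the converse, let there be $p=sq$ factors, arranged in $s$ blocks of $q$. Let $\mathcal M^*$ be the set of the $q^s$ models that take one factor from each block.

**Theorem 3.** *Let $1\le h\le s$, $0<\delta\le1/2$, $q\ge C$, and $J\ge C\log q$, and suppose that*

$$n\delta\le c\,\frac{sJ}{\log(J/\log q)}.\tag{2.6}$$

*For every weighting $w$ of the models of size at most $s$, there is a distribution under which*

$$E\{WCI(w)\}\ge\frac{3h}4-\frac s{\sqrt q}.\tag{2.7}$$

*This distribution has $M_0\in\mathcal M^*$ and $\|x_M\|_1\le2$ for all $M\in\mathcal M^*$. It satisfies Conditions 1–3, over all models of size at most $s$, with $B=1$, $d=hJ+2s$, and $\xi=0$. It can be chosen to have either one of the following properties:*

*(a) every factor has at most $J$ levels;*

*(b) $Y=x_{M_0}^{\mathrm T}\beta^0$ exactly, and every true factor takes at most $J$ values with positive probability.*

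Thus the barrier remains even for an exact, noiseless linear model. In the next result, consistency is meant uniformly over all distributions satisfying Conditions 1–3, with $\xi=0$ and a fixed $B\ge1$.

**Corollary 1.** *(i) Let $s$ be fixed and $p\to\infty$. Let $\mathcal M$ contain all models of size at most $s$, with $\nu=s+1$, and let $d\ge n/L$. There are constants $c_1,C_1>0$, depending only on $s$ and $B$, with the following properties. If $\delta\ge C_1d/(nL)$, then (2.3) with $\psi=\delta/2$ is consistent. If $\delta\le\min\{c_1d/(nL),1/2\}$, then no weighting is even weakly consistent.*

*(ii) Let $s,q\to\infty$ and $\mathcal M=\mathcal M^*$, and fix $\nu\ge2$ and $\delta\in(0,1/2]$. A weakly consistent weighting exists if and only if*

$$d=o\{n\log(n/\log N)\}.$$

In part (i), $L=\log(n/\log p)+O(1)$. For fixed $\delta$, the largest admissible $d$ is therefore of order $n\log(n/\log p)$.

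These results do not contain those of Chen et al. (2022), which treat fixed designs and much weaker signals when $d$ is small. Our bounds are sharp for bounded $\nu$ and $B$, and we make no optimality claim beyond that. Nor do we claim that the lower bound holds when (a) and (b) are imposed together.

## Supplementary Material

### S1. Proof of Theorem 1

Write $\langle f,g\rangle=E(fg)$ and $\|f\|^2=\langle f,f\rangle$, with the expectation taken over a new observation. Fix $M$, and put $\pi_l=E|z_l|$ and $\varepsilon=e^{-20k}$. Since $\|z\|_1\le1$, both $\sum_l\pi_l$ and $\sum_l\hat\pi_l$ are at most one. We may assume that $k$ is large.

We use McDiarmid's inequality in the following form. Suppose a function of $m'\ge m$ independent observations changes by at most $4b/m'$ when one observation is replaced. Then it is within $b\varepsilon$ of its mean, except with probability

$$2\exp(-m\varepsilon^2/8).\tag{S1}$$

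Steps 2 and 3 apply this at most $Ck^2$ times per model, always conditionally on the earlier parts of the sample. Since $m\varepsilon^2\ge e^{L/5}(\log N)/(8k)$, the exceptional probabilities for all $N$ models sum to at most $e^{-L}$. We work outside these events.

*Step 1: the polynomial.* Convexity of $T_k$ on $[1,\infty)$ gives $3=T_k(1+2\lambda)\ge1+2k^2\lambda$. Together with (2.2), this shows that

$$\lambda\le k^{-2},\qquad\phi(0)=0,\qquad\frac u{u+\lambda}\le\phi(u)\le1\quad(0\le u\le1).\tag{S2}$$

In the basis $T_j(1-2u)$, the coefficients of $\phi$ are therefore at most $2$ in absolute value. The monomial coefficients of $T_j(1-2u)$ alternate in sign, so their absolute values sum to $T_j(3)\le6^j$. Hence

$$\sum_t|c_t|\le6^{2k}\le e^{4k}.\tag{S3}$$

*Step 2: the pilot sample.* Let $G=\{l:\pi_l\le D_l\}$, and put

$$F=\sum_{l:\,\pi_l>80/m}(\pi_l/2-\hat\pi_l)_+.$$

If $l\notin G$, then $\pi_l>80/m$ and $\hat\pi_l<\pi_l/4$. Thus $\sum_{l\notin G}\pi_l\le4F$.

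For $\pi_l>80/m$, Chernoff's inequality gives $P(\hat\pi_l<\pi_l/2)\le\exp(-2km\pi_l/8)\le\varepsilon$, so $EF\le\varepsilon/2$. Replacing one pilot observation changes $F$ by at most $2/(2km)$. By (S1),

$$\sum_{l\notin G}\pi_l\le6\varepsilon.\tag{S4}$$

Condition on the pilot sample, and define the self-adjoint operator

$$Ag=\sum_{l\in G}z_l\,\langle z_l,g\rangle/D_l.$$

Its range consists of linear functions of $x_M$. Since $\pi_l\le D_l$ on $G$, we have $\|Ag\|_\infty\le\|g\|_\infty$. The Cauchy–Schwarz inequality gives

$$\langle z_l,g\rangle^2\le\pi_lE(|z_l|g^2),\tag{S5}$$

so $0\le\langle g,Ag\rangle\le\|g\|^2$. The spectrum of $A$ therefore lies in $[0,1]$.

*Step 3: estimation of $\langle y,A^ty\rangle$.* Condition also on the batches before batch $t$, and let $E_t$ denote expectation over batch $t$. Write $u_l=u_{t,l}$ and $v_l=[u_l]_H$. By (S5), $|z_l|\le1$, and $mD_l\ge1$,

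$$\sum_{l\in G}\pi_lE_tu_l^2\le\sum_{l\in G}\left(\frac{\pi_l^2}{D_l^2}+\frac{\pi_l}{mD_l^2}\right)E(|z_l|g_{t-1}^2)\le2\|g_{t-1}\|^2.\tag{S6}$$

Because $|g_{t-1}|\le H$, replacing one observation of batch $t$ changes $v$ to a vector $v'$ with

$$\sum_{l\in G}\pi_l|v_l-v_l'|\le\sum_lD_l|u_l-u_l'|\le2H/m.\tag{S7}$$

We first bound the growth of $g_t$. By (S7), the function $\sum_{l\in G}\pi_lv_l^2$ has differences at most $4H^2/m$. Also, $g_t^2\le\sum_l|z_l|v_l^2$. Combining (S1), (S4), and (S6),

$$\|g_t\|^2\le2\|g_{t-1}\|^2+7H^2\varepsilon\le2\|g_{t-1}\|^2+1.$$

Since $\|g_0\|\le1$, induction gives $\|g_t\|^2\le2^{t+1}-1$. The right side of (S6) is thus at most $4^k$ for all $t\le2k-1$.

Next, let $f=A^jy$ with $0\le j<2k$, so that $|f|\le k^2$ and $|\langle f,z_l\rangle|\le k^2\pi_l$. We have

$$\langle f,g_t\rangle=\sum_l\langle f,z_l\rangle v_l,\qquad E_t\sum_{l\in G}\langle f,z_l\rangle u_l=\langle Af,g_{t-1}\rangle.$$

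Three errors separate these quantities:

- By (S4), the terms with $l\notin G$ contribute at most $6k^2H\varepsilon$.
- By (S7) and (S1), $\sum_{l\in G}\langle f,z_l\rangle v_l$ is within $k^2H\varepsilon$ of its conditional mean.
- By (S6) and $|u_l-v_l|\le u_l^2/H$, truncation changes that mean by at most $k^24^k/H$.

Consequently,

$$|\langle A^jy,g_t\rangle-\langle A^{j+1}y,g_{t-1}\rangle|\le7k^2H\varepsilon+k^24^k/H\le e^{-6k}.$$

Applying (S1) to the last batch gives $|\hat\mu_t-\langle y,g_t\rangle|\le e^{-6k}$. Telescoping down to $g_0=y$ yields $|\hat\mu_t-\langle y,A^ty\rangle|\le2ke^{-6k}$. By (S3),

$$|\hat V_M-\langle y,\phi(A)y\rangle|\le2ke^{-2k}\le k^{-2}.\tag{S8}$$

*Step 4: comparison with $V_M$.* Condition 1 gives $\|Y\|\le1$ and $\|Y-y\|\le k^{-2}$. Let $\Pi$ be the orthogonal projection onto the linear functions of $x_M$, so that $V_M=\|\Pi Y\|^2$. By (S2),

$$\langle y,\phi(A)y\rangle\le\|\Pi y\|^2\le V_M+2k^{-2}.$$

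With (S8), this proves the upper bound in (2.4).

For the lower bound, take any $\beta$. Put $\theta=\nu\beta$, $f=z^{\mathrm T}\theta$, and $f_G=\sum_{l\in G}z_l\theta_l$. The quantity $\langle y,A(A+\lambda)^{-1}y\rangle$ is the maximum of the ridge objective for the features $z_l/\sqrt{D_l}$, $l\in G$. Hence (S2) gives

$$\langle y,\phi(A)y\rangle\ge2\langle y,f_G\rangle-\|f_G\|^2-\lambda\sum_{l\in G}D_l\theta_l^2.\tag{S9}$$

Both $f$ and $f_G$ are bounded by $\|\theta\|_\infty$, and $\|f-f_G\|^2\le6\varepsilon\|\theta\|_\infty^2$ by (S4). The first two terms on the right of (S9) therefore differ from $V_M(\beta)=2\langle Y,f\rangle-\|f\|^2$ by at most $C(1+\|\theta\|_\infty^2)/k^2$. Finally,

$$\lambda\sum_lD_l\theta_l^2\le\frac{4\|\theta\|_\infty^2}{k^2}+\frac{80\|\theta\|_2^2}{k^2m}\le C\left(\frac{\|\theta\|_\infty^2}{L^2}+\frac{\|\theta\|_2^2}{nL}\right).$$

With (S8), this completes the proof. ∎

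### S2. Proof of Theorem 2

Work on the event of Theorem 1. Use its upper bound for $M$, and its lower bound for $M_0$ with $\|\beta^0\|_2^2\le B^2d$. Condition 3 and $\psi\le\delta/2$ give

$$\frac1n\log\frac{w_M}{w_{M_0}}\le r_n-\frac{(\delta-\psi)|M_0\setminus M|+\psi|M\setminus M_0|}s\le r_n-\frac{\psi|M\nabla M_0|}s.$$

Every model with $|M\nabla M_0|\ge2sr_n/\psi$ thus has weight at most $e^{-nr_n}\le e^{-n/L^2}$. These models contribute at most $2sNe^{-n/L^2}$ to $WCI(w)$. For large $L$ this is at most $e^{-n/(2L^2)}$, because $\log N=ne^{-L}$, $s\le n$, and $L\le\log(2n)$.

The other models contribute at most $2sr_n/\psi$. If $2sr_n\le\psi$, the only such model is $M_0$, which contributes nothing. ∎

### S3. Proof of Theorem 3

We construct a prior on distributions with the stated properties and prove (2.7) on average over it. Put

$$K=\lceil3\log(J/\log q)\rceil,\qquad U=\frac K{20},\qquad u_*=\frac U{400K^2},\qquad\bar n=\frac{Ju_*}{10},\qquad\Delta=Je^{-K}.$$

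We may assume that $K$ is large, so that $\Delta\le\bar n$.

*Step 1: two measures with matching moments.* Let $u_0,\ldots,u_K$ be the extremal points of $T_k$ of degree $k=K$, mapped affinely from $[-1,1]$ to $[U/K^2,U]$. Let $\ell_i$ be the values at $u_*$ of their Lagrange basis polynomials. Then $\sum_i\ell_iP(u_i)=P(u_*)$ for every polynomial $P$ of degree at most $K$. As $u_*$ lies to the left of all the nodes, the $\ell_i$ alternate in sign. Taking $P$ to be the rescaled Chebyshev polynomial gives

$$1\le\sum_i|\ell_i|\le T_K\left(\frac{K^2+1}{K^2-1}\right)=\cosh\left(K\log\frac{K+1}{K-1}\right)\le5.$$

Write $\mathbf e_u$ for the unit mass at $u$. For a constant $0<\gamma\le\bar n$ chosen in Step 2, define

$$\Lambda_1=\gamma u_*\left(\frac{\mathbf e_{u_*}}{u_*^2}+\sum_i\frac{2|\ell_i|}{u_i^2}\mathbf e_{u_i}\right),\qquad\Lambda_0=\gamma u_*\sum_i\frac{2|\ell_i|+\ell_i}{u_i^2}\mathbf e_{u_i}.$$

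These positive measures have equal moments of orders $2,\ldots,K+2$. Since $u_i\ge400u_*$,

$$\int d(\Lambda_0+\Lambda_1)\le\frac J5,\quad\int u\,d\Lambda_1\ge\gamma,\quad\int u\,d\Lambda_0\le0.04\gamma,\quad\int u^2d(\Lambda_0+\Lambda_1)\le26\gamma u_*.\tag{S10}$$

For $\theta\in\{0,1\}$, let $p_\theta(j)=\int e^{-u}u^j/j!\,d\Lambda_\theta$. Expanding $e^{-u}$ and cancelling the matched moments gives

$$\sum_{j\ge2}j\,|p_1(j)-p_0(j)|\le J\sum_{i>K}\frac{i\,2^{i-1}U^i}{i!}\le2JU(e/10)^K\le\Delta.\tag{S11}$$

For $j\ge2$, the atom at $u_*$ contributes at most $e^Up_0(j)$ to $p_1(j)$, because $u_*\le u_i\le U$ and $\sum_i(2|\ell_i|+\ell_i)\ge1$. Comparing the other atoms one by one gives

$$p_1(j)\le(2+e^U)p_0(j),\qquad p_0(j)\le2p_1(j)\qquad(j\ge2).\tag{S12}$$

*Step 2: the prior.* An observation belongs to each of $s$ disjoint strata with probability $2\delta/s$. The response is a fair sign within the strata and zero outside them. The factors of block $b$ are at their reference levels outside stratum $b$.

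For $b>h$, the first factor of the block is true and equals $Y$ on its stratum. The other factors of the block are always at their reference levels.

For $b\le h$, the true factor is chosen uniformly from the block. Each factor in these blocks independently receives a collection of *slots*, each slot being a pair of levels. A slot has a rate $u>0$ and an independent fair sign $\sigma$, and it is either informative or uninformative. The rates of the two kinds form independent Poisson processes with the following intensities.

| Case | Factor | Informative | Uninformative |
|---|---|---|---|
| (a) | true | $\Lambda_1$ | $\Lambda_0$ |
| (a) | other | $\Lambda_0$ | $\Lambda_1$ |
| (b) | true | $\Lambda_1$ | $0$ |
| (b) | other | $\Lambda_0$ | $\Lambda_2$ |

Here $\Lambda_2$ is concentrated at $\min(u_*,\Delta/\bar n)$ and satisfies $\int u\,d\Lambda_2=\int u\,d(\Lambda_1-\Lambda_0)$. In each case, the total rate $R$ of a factor has the same mean whether or not the factor is true. Choose $\gamma$ to make this mean $0.9\bar n$.

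Condition the slots of each factor on the event $\mathcal E$ that:

- the total rate of each kind is within $0.02\bar n$ of its mean;
- at most $J/3$ slots come from $\Lambda_0$ and $\Lambda_1$;
- the number of slots from $\Lambda_2$ is at most twice its mean.

By (S10) and Bernstein's inequality for Poisson sums,

$$P(\mathcal E^c)\le C\exp(-cJ/K^2)\le1/q.\tag{S13}$$

Give the slots distinct labels drawn uniformly from a fixed set. This set has size $\lfloor J/3\rfloor$ in case (a), and is large enough in case (b). Then add one extra informative slot, with its own fixed label and rate $\bar n-R\ge0.06\bar n$.

For an observation in its stratum, a factor picks a slot with probability $u/\bar n$, independently of $Y$ and of the other factors. Its level is the pair (label, $\sigma Y$) if the slot is informative. Otherwise it is (label, an independent fair sign).

By (S10) and $\mathcal E$, the true factor of block $b$ picks an informative slot with probability $\alpha_b\ge0.8$, and any other factor does so with probability at most $0.2$. In case (b), $\alpha_b=1$. Put $\alpha_b=1$ also for $b>h$.

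Let $\beta^0$ assign to each informative level of a true factor the value of $Y$ that it reveals, and let its other entries be zero. Conditions 1 and 2 hold, as does property (a) or (b). Moreover, $V_{M_0}(\beta^0)=(2\delta/s)\sum_b\alpha_b$.

Given the stratum and the factors in a model $M$, the conditional mean of $Y$ is zero unless one of these factors is at an informative level. Hence

$$V_M\le V_{M_0}(\beta^0)-\frac{2\delta}s\big(0.8|M_0\setminus M|-0.2|M\setminus M_0|\big).$$

If $|M|\le s=|M_0|$, then $|M\setminus M_0|\le|M_0\setminus M|$. This gives Condition 3.

*Step 3: the information in one factor.* Consider a sample whose size is Poisson with mean $s\bar n/(2\delta)$. By (2.6), this mean is at least $2n$. It is also large, so the sample has at least $n$ observations with probability at least $0.9$.

Given the slots of a factor, their numbers of visits are independent Poisson variables with means equal to the rates. Classify the visited slots, apart from the extra one, as follows. Slots visited once form a single class. The others are classified by their number of visits and their kind. Let $Z$ consist of the class sizes and the number of visits to the extra slot.

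Let $P_1$ and $P_0$ be the laws of $Z$ for a true factor and for another factor. Define $P_1'$ and $P_0'$ in the same way, but without conditioning on $\mathcal E$, and with rate $\max(\bar n-R,0.06\bar n)$ for the extra slot. By (S13), $P_\theta$ and $P_\theta'$ are within $1/q$ in total variation. We claim that

$$\mathrm{KL}(P_1'\,\|\,P_0')\le C(1+e^U\Delta)\le C\{1+(\log q)^2/J\}.\tag{S14}$$

Under $P_1'$ and $P_0'$, the class sizes are independent Poisson variables, with means $a_\omega$ and $b_\omega$, say. Their divergence is at most $\sum_\omega(a_\omega-b_\omega)^2/b_\omega$.

Consider first the classes with $j\ge2$ visits. By (S11) and the choice of $\Lambda_2$, the sum of $j|a_\omega-b_\omega|$ over them is at most $2\Delta$. By (S12), they contribute at most $Ce^U\Delta$ to the divergence.

The expected total number of visits is $0.9\bar n$ under both laws, so the remaining class has $|a_\omega-b_\omega|\le2\Delta$. It also has $b_\omega\ge\bar n/2$, by (S10) and $ue^{-u}\ge u-u^2$. It therefore contributes at most $C\Delta$. We have also shown that $\sum_\omega|a_\omega-b_\omega|\le4\Delta$.

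It remains to treat the extra slot. Draw the class sizes under $P_1'$. Given them, draw $R$ and $R'$ independently from the conditional laws of the total rate under $P_1'$ and $P_0'$. By the chain rule and convexity of the divergence, the extra slot contributes at most

$$E(R-R')^2/(0.06\bar n).$$

We have $ER=0.9\bar n$ and $\mathrm{Var}(R)\le C\bar n$. The variable $R'$ is obtained by giving each visited slot an independent rate from its $P_0'$ law given its class, and adding the rates of the unvisited slots under $P_0'$. It is therefore compound Poisson, with jumps at most $U$. Its intensity differs from that of the rates under $P_0'$ by a signed measure of total mass at most $4\Delta$ in absolute value. Thus

$$|ER'-0.9\bar n|\le4U\Delta,\qquad\mathrm{Var}(R')\le C\bar n+4U^2\Delta.$$

Since $\Delta\le\bar n$, the extra slot contributes at most $C(1+U^2\Delta)$. This proves (S14).

*Step 4: the weights.* Apply $w$ to the first $n$ observations of the Poisson sample, and use arbitrary weights if there are fewer. Draw a model $\hat M$ from the weights.

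Fix a block $b\le h$ and a factor $j$ in it. Given that factor's $Z$, its observed levels and the responses in its stratum have the same joint law whether or not it is true. Indeed, the labels and the allocation of observations are uniformly random, and a slot visited once shows a fair sign independent of $Y$, whatever its kind.

Starting from $Z$, generate these data. Then generate the other factors of the block as non-true factors, and the other blocks from the prior. Let $\varphi_j(Z)$ be the resulting conditional probability that $\hat M$ contains $j$ and has at most $\sqrt q$ factors in block $b$. Put $\varphi=q^{-1}\sum_j\varphi_j$, and set it to zero at values of $Z$ impossible under both $P_0$ and $P_1$.

Under $P_0$, the generated data have the same law for every $j$, so $P_0\varphi\le q^{-1/2}$. The data-processing inequality, (S13), and (S14) give

$$P_1\varphi\le\frac1q+\frac{\mathrm{KL}(P_1'\,\|\,P_0')+\log2}{-\log(q^{-1/2}+q^{-1})}\le0.15,$$

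provided that $q$ and $J/\log q$ are large enough.

Now $P_1\varphi$ is the probability, under the actual prior, that $\hat M$ contains the true factor of block $b$ and has at most $\sqrt q$ factors in that block. Since $|\hat M|\le s$, at most $s/\sqrt q$ blocks contain more than $\sqrt q$ selected factors. The expected number of true factors missed in the first $h$ blocks is therefore at least $0.85h-s/\sqrt q$. Samples of size less than $n$ account for at most $0.1h$ of this. Thus (2.7) holds on average over the prior.

There are only finitely many distributions in the support of the prior, so one of them satisfies (2.7). ∎

### S4. Proof of Corollary 1

Since $WCI(w)\le2s$, a lower bound of order $s$ on its expectation rules out weak consistency.

(i) The assumption $d\ge n/L$ gives $L^{-2}\le d/(nL)$, so the positive claim follows from Theorem 2.

For the negative claim, the class of distributions grows with $d$, so we may assume that $d\le nL/c_1+1$. Take $h=s$, $q=\lfloor p/s\rfloor$, and $J=\lfloor d/s\rfloor-2$, and keep any remaining factors constant. Then $J/\log q\to\infty$, and $\log(J/\log q)\le2L$ for large $n$. Hence (2.6) holds if $c_1$ is small enough. Theorem 3 gives $E\{WCI(w)\}\ge s/2$ for large $n$.

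(ii) Sufficiency follows from Theorem 2 with $\psi=\delta/2$.

For necessity, suppose that $d\ge\eta nL$ along a subsequence, where $0<\eta<1$. For a large constant $C_2$, take

$$J=\lceil C_2nL/s\rceil,\qquad h=\lfloor\eta s/(4C_2)\rfloor.$$

Since $n=e^Ls\log q$, we have $J/\log q\to\infty$ and eventually $\log(J/\log q)\le2L$. Thus (2.6) holds. Also, $hJ+2s\le d$ for large $n$. Theorem 3 now shows that the worst-case value of $E\{WCI(w)\}/s$ stays bounded away from zero along the subsequence. ∎
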